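\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Tm}{T_{\mathrm{mean}}}

\title[The Mean Polynomial Positivstellensatz]{A Direct Proof of the Mean Polynomial Positivstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the Positivstellensatz of Ghasemi and
Kuhlmann for the mean polynomial preprime $\Tm$.  A cubic identity shows that
$\Tm$ is the whole cone of nonnegative polynomials.  A nested sequence of
compact sets then shows that subtracting an explicit element of the quadratic
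module makes the given polynomial positive on all of $\reals^n$.  No
representation theorem, separation argument or theorem of P\'olya type is used.
As a by-product, product depth one always suffices in the associated
optimization hierarchy.
\end{abstract}

\maketitle

\section{introduction}\label{sec:intro}

Let $f$ be a polynomial that is strictly positive on the set
$S=\{g_1\ge0,\dots,g_k\ge0\}\subseteq\reals^n$, and suppose that
$g_1,\dots,g_k$ generate an archimedean quadratic module $Q$.  The main theorem
of Ghasemi and Kuhlmann~\cite[Theorem~6.6]{GK} asserts that
\[
f=t_0+t_1g_1+\cdots+t_kg_k,\qquad t_0,\dots,t_k\in\Tm,
\]
where $\Tm$ is generated by the positive semidefinite (PSD) differences of
weighted power means.  The proofs known to us take one of three routes:

\begin{itemize}
  \item In~\cite{GK}, the preprime $\Tm$ is shown to be strongly generating, and
  Marshall's representation theorem~\cite{Marshall02} is applied.
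  \item Since $\Tm$ contains all squares, one may instead quote Putinar's
  theorem that $f\in Q$; see~\cite{Putinar93,Jacobi01}, and \cite{TB26,ZG26} for
  recent quantitative versions.
  \item For an elementary argument, one may follow the proof of Putinar's
  theorem by Schweighofer~\cite{Schweighofer05}, as simplified by
  Averkov~\cite{Averkov13}.  It has two stages.  First a penalty term from $Q$
  is subtracted to make $f$ positive on a polytope.  Then the remainder is
  placed in $Q$ by the theorem of P\'olya or of Handelman.
\end{itemize}

We show that the penalty stage alone is enough, once it is made to work on all
of $\reals^n$.  The proof consists of two observations:

\begin{enumerate}
  \item Every PSD polynomial is a single mean form $M_{3,1}$
  (Lemma~\ref{lem:cubic}).
  \item Some $h\in Q$ satisfies $f-h>0$ on $\reals^n$ (Lemma~\ref{lem:penalty}).
\end{enumerate}

The decomposition $f=(f-h)+h$ is then the required certificate
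(Theorem~\ref{thm:positiv}).

Penalties of the shape $g(1-g)^{2m}$ come
from~\cite[Lemma~2.3]{Schweighofer05}; see also \cite[Lemma~7]{Averkov13} and
\cite[Lemma~1.2 and Remark~1.3]{KS15}.  In those papers they act on a compact
set chosen in advance.  Our modification is to pass to constraints that are
globally bounded above and to penalise the ball constraint along with them.  The
compactness argument of Dini's theorem then applies on $\reals^n$.  We have not
seen observation~(1) elsewhere; it is what removes the second stage.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:positiv}
contains the entire proof.  The last two sections are complements.
Section~\ref{sec:sos} records the classical step that is needed in addition if
all multipliers are to be sums of squares, and Section~\ref{sec:optim} answers
the question on product depth raised in~\cite{GK}.

\section{preliminaries on mean polynomials and quadratic modules}
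\label{sec:prelim}

Write $A=\reals[X_1,\dots,X_n]$ and $\|X\|^2=\sum_jX_j^2$.  Let $\Sigma$ be the
cone of sums of squares in $A$, and $\mathcal{P}$ the cone of PSD polynomials,
that is, those nonnegative on $\reals^n$.

Given a finite tuple $L=(L_i)$ in $A$, positive weights $w=(w_i)$ and integers
$q>p\ge1$, the corresponding \emph{mean form} is
\[
M_{q,p}(L,w)=\Bigl(\frac{\sum w_iL_i^q}{\sum w_i}\Bigr)^{c/q}
-\Bigl(\frac{\sum w_iL_i^p}{\sum w_i}\Bigr)^{c/p},
\qquad c=\operatorname{lcm}(q,p).
\]
The geometric mean, $p=0$, is also allowed in~\cite{GK}; we shall not need it.
A \emph{preprime} is a subset of $A$ that contains $0$ and $1$, omits $-1$, and
is closed under sums and products.

\begin{dfn}[{\cite[Definition~6.1]{GK}}]\label{dfn:Tmean}
$\Tm$ is the preprime generated by those mean forms $M_{q,p}(L,w)$, with
arbitrary arguments $L_i\in A$, that are PSD on $\reals^n$.
\end{dfn}

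Fix $g_1,\dots,g_k\in A$ and put
\[
S=\{x\in\reals^n\mid g_1(x)\ge0,\dots,g_k(x)\ge0\},\qquad
Q=\Sigma+\Sigma g_1+\cdots+\Sigma g_k.
\]
Clearly $Q+Q\subseteq Q$ and $\Sigma\cdot Q\subseteq Q$.  The quadratic module
$Q$ is \emph{archimedean} if for every $a\in A$ there is $N>0$ with $N-a\in Q$.
(It is equivalent to ask this only for $a=\|X\|^2$; see Remark~\ref{rem:ball}.)

\section{a direct proof of the positivstellensatz}\label{sec:positiv}

\subsection{Mean forms encode PSD polynomials}

\begin{lemma}\label{lem:cubic}
Every $t\in\mathcal{P}$ is a single PSD mean form.  Hence $\Tm=\mathcal{P}$.
\end{lemma}

\begin{proof}
For $u,v\in A$,
\begin{equation}\label{eq:cubic}
M_{3,1}\bigl((u+v,u-v),(1,1)\bigr)=\frac{(u+v)^3+(u-v)^3}{2}-u^3=3uv^2.
\end{equation}
Take $u=t/3$ and $v=1$.  Conversely, sums and products of PSD polynomials are
PSD, so $\Tm\subseteq\mathcal{P}$.
\end{proof}

\subsection{A global penalty}

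\begin{lemma}\label{lem:penalty}
If $Q$ is archimedean and $f\in A$ is strictly positive on $S$, then there is
$h\in Q$ with $f-h>0$ on $\reals^n$.
\end{lemma}

\begin{proof}
Choose $N>0$ with $N-\|X\|^2\in Q$, and multiply each $g_i$ by a positive
constant so that $2-g_i\in Q$; this changes neither $S$ nor $Q$.  The sums of
squares
\[
s_0=\|X\|^2/N,\qquad s_i=(1-g_i)^2\quad(1\le i\le k)
\]
all satisfy $1-s_i\in Q$, since for $i\ge1$ we have
$2(1-s_i)=(2-g_i)^2g_i+g_i^2(2-g_i)$.  Therefore
\[
h_m=\sum_{i=0}^k(1-s_i)\,s_i^{\,m}\in Q\qquad(m\ge1).
\]
Each summand is at most $1$ on $\reals^n$, because $s_i\ge0$.  Consider the
closed sets $K_m=\{x\in\reals^n\mid f(x)\le h_m(x)\}$.
\begin{itemize}
  \item \emph{They decrease}, since
  $h_m-h_{m+1}=\sum_i(1-s_i)^2s_i^{\,m}\ge0$.
  \item \emph{They are compact once $2m+2>\deg f$}, since then
  $f-h_m\ge f-k+(s_0-1)s_0^{\,m}\to+\infty$ as $\|x\|\to\infty$.
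  \item \emph{No point $x$ lies in all of them.}  If some $s_i(x)>1$, then
  $h_m(x)\to-\infty$.  Otherwise every $g_i(x)\ge0$, so $f(x)>0$, while
  $h_m(x)\to0$.
\end{itemize}
Hence $K_m=\emptyset$ for all large $m$, and we take $h=h_m$.
\end{proof}

\subsection{The Positivstellensatz}

\begin{thm}[Ghasemi--Kuhlmann]\label{thm:positiv}
Let $Q$ be archimedean and let $f\in A$ be strictly positive on $S$.  Then
\begin{equation}\label{eq:repr}
f=t_0+t_1g_1+\cdots+t_kg_k\qquad\text{with }t_0,\dots,t_k\in\Tm.
\end{equation}
\end{thm}

\begin{proof}
Take $h=\sigma_0+\sum_i\sigma_ig_i$, with $\sigma_i\in\Sigma$, from
Lemma~\ref{lem:penalty}.  Put $t_0=(f-h)+\sigma_0$ and $t_i=\sigma_i$ for
$i\ge1$.  These polynomials are PSD, so they lie in $\Tm$ by
Lemma~\ref{lem:cubic}.
\end{proof}

The proof is now complete.  We add three comments on the definitions and the
hypothesis.

\begin{rem}[Positive arguments]\label{rem:positive}
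Definition~\ref{dfn:Tmean} permits arguments that change sign, but the theorem
does not depend on this.  For large $m$ the polynomial $F=f-h_m$ is positive and
tends to $+\infty$, so $F>3v^3$ on $\reals^n$ for some constant $v>0$.  With
$u=F/(3v^2)$, identity~\eqref{eq:cubic} expresses $F$ as a mean form whose
arguments $u\pm v$ are everywhere positive.  Each square has such an expression
too:
\[
a^2=M_{2,1}\bigl((1+a^2+a,\;1+a^2-a),(1,1)\bigr).
\]
Thus \eqref{eq:repr} holds even if the only generators admitted are instances of
the power mean inequality for positive numbers.
\end{rem}

\begin{rem}[The ball condition]\label{rem:ball}
We recall the standard reason why $N-\|X\|^2\in Q$ makes $Q$ archimedean.  Let
$B$ be the set of $a\in A$ with $c-a^2\in Q$ for some $c>0$.  It contains
$\reals$ and every $X_j$, and it is closed under sums and products because
\begin{align*}
2c+2d-(a+b)^2&=2(c-a^2)+2(d-b^2)+(a-b)^2,\\
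cd-(ab)^2&=d(c-a^2)+a^2(d-b^2).
\end{align*}
So $B=A$, and $c+\frac14-a=(c-a^2)+(a-\frac12)^2\in Q$.
\end{rem}

\begin{rem}[Scope]\label{rem:scope}
Compactness of $S$ cannot replace the archimedean hypothesis, although
\cite[Remark~6.9]{GK} might suggest so.  The example of Jacobi and
Prestel~\cite{JP01} and the usual leading-term argument apply to PSD multipliers
as well.  Take $g_1=X_1-\frac12$, $g_2=X_2-\frac12$ and $g_3=1-X_1X_2$.  Then
$S\subseteq[\frac12,2]^2$, and $f=3-X_1$ is positive on $S$.  The lexicographic
leading term of a nonzero PSD polynomial has even exponents and a positive
coefficient.  In~\eqref{eq:repr}, the leading exponents of the nonzero summands
would therefore be distinct modulo~$2$, and the leading terms could not cancel.
The leading term $-X_1$ of $f$ would have to be that of $t_1g_1$, which has the
wrong sign.
\end{rem}

\section{connection to sums of squares}\label{sec:sos}

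The proof above is short because $\Tm$ is large.  It leaves a single term,
$f-h$, which is not exhibited as a sum of squares, so it does not by itself
prove Putinar's theorem.  To show exactly what has been saved, we supply the
missing step.  It is the second stage of~\cite{Schweighofer05,Averkov13}, with
Bernstein's expansion~\cite{Bernstein15} in place of P\'olya's theorem, and we
claim no novelty for it.

\begin{prop}\label{prop:bernstein}
If $N>0$ and $F\in A$ is strictly positive on $\reals^n$, then $F$ lies in
$T=\Sigma+\Sigma\cdot(N-\|X\|^2)$.
\end{prop}

\begin{proof}
The cone $T$ is closed under products.  It contains $Y_j=\frac12+X_j/(N+1)$ and
$1-Y_j$, because
\[
N+1\pm2X_j=(N-\|X\|^2)+(1\pm X_j)^2+\sum_{l\ne j}X_l^2.
\]
Write $F=G(Y)=\sum_\alpha c_\alpha Y^\alpha$ and let $m>\deg G$.  Multiply each
$Y^\alpha$ by $1=\prod_j(Y_j+(1-Y_j))^{m-\alpha_j}$ and expand.  This gives
\[
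F=\sum_{\beta\in\{0,\dots,m\}^n}\lambda_\beta
\prod_{j=1}^n\binom{m}{\beta_j}Y_j^{\beta_j}(1-Y_j)^{m-\beta_j},
\qquad
\lambda_\beta=\sum_\alpha c_\alpha\prod_{j=1}^n\prod_{l=0}^{\alpha_j-1}
\frac{\beta_j-l}{m-l}.
\]
The factor $(\beta_j-l)/(m-l)$ differs from $\beta_j/m\in[0,1]$ by at most
$l/(m-l)$.  So $\lambda_\beta=G(\beta/m)+O(1/m)$ uniformly in $\beta$.  Since
$G$ has a positive minimum on $[0,1]^n$, all $\lambda_\beta$ are positive for
large $m$, and $F\in T$.
\end{proof}

\begin{crl}[Putinar]\label{crl:putinar}
In Theorem~\ref{thm:positiv} all $t_i$ may be taken in $\Sigma$.  In particular,
the theorem holds for every preprime containing the squares, as noted
in~\cite[Remark~6.4]{GK}.
\end{crl}

\begin{proof}
Choose $N$ with $N-\|X\|^2\in Q$, and $h$ as in Lemma~\ref{lem:penalty}.  Then
$f-h\in T\subseteq Q$, so $f\in Q$.
\end{proof}

\section{application to polynomial optimization}\label{sec:optim}

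Let $Q$ be archimedean, $S\neq\emptyset$, $f\in A$ and $f^*=\min_Sf$.
Following~\cite[Section~7]{GK}, let $f_r^{\mathrm{mean}}$ be the supremum of
those $\lambda$ for which $f-\lambda$ has a representation~\eqref{eq:repr} with
all $\deg t_i\le2r$.  The bound $f_r^{\mathrm{mean},(d)}$ of \emph{depth} $d$ is
defined by requiring each $t_i$ to be a nonnegative combination of products of
at most $d$ PSD mean forms, each product having degree at most $2r$.  It is left
open in~\cite[Section~7.2]{GK} whether depth one is always enough.

\begin{crl}[Depth one suffices]\label{crl:depth}
We have $f_r^{\mathrm{mean},(1)}=f_r^{\mathrm{mean}}$ for every $r$, and these
bounds converge to $f^*$.
\end{crl}

\begin{proof}
By Lemma~\ref{lem:cubic}, every element of $\Tm$ is a single PSD mean form,
which gives the equality.  Evaluation on $S$ shows
$f_r^{\mathrm{mean}}\le f^*$.  For $\lambda<f^*$, Theorem~\ref{thm:positiv}
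applied to $f-\lambda$ gives $f_r^{\mathrm{mean}}\ge\lambda$ for all large $r$.
\end{proof}

\begin{rem}[Tractability]
Corollary~\ref{crl:depth} does not provide an efficient algorithm.  Since
$\Tm=\mathcal{P}$, testing membership in $\Tm$, even at depth one, is the same
problem as testing global nonnegativity.  To obtain a cheaper test, one has to
restrict the orders or the arguments of the mean forms.
\end{rem}

\end{document}
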